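# Exact learning rates of elastic-net regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case learning rate of elastic-net regularization over a finite or infinite dictionary, under a capacity condition on $\ell^2$-empirical covering numbers and an $\ell^r$ condition, $1\le r<2$, on the coefficients of the regression function. First, we prove a rate without logarithmic factors for the unprojected estimator, and show that no choice of the two parameters, even one made from the data, improves it. Second, we exhibit problems on which the elastic net is faster by a power of the sample size than both the best LASSO and the best ridge estimator. Third, we find the minimax rate. The elastic net attains it if and only if $r=1$, while a variant with split coefficients always does. These results sharpen one case of the main theorem of Zhao and Feng and correct the other.

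*Keywords:* Learning theory; Elastic-net regularization; $\ell^2$-empirical covering number; Learning rate; Lower bound

## 1. Introduction and main results

Ridge regression stabilizes least squares by a quadratic penalty, and the LASSO selects variables by an $\ell^1$ penalty. The elastic net of Zou and Hastie [1] uses both, so that strongly correlated variables are selected together. De Mol, De Vito and Rosasco [2] proved its consistency for infinite dictionaries, and Zhao and Feng [3] derived capacity dependent learning rates. In this paper we find the exact rate in the setting of [3], and we determine when the two penalties together achieve more than either one alone.

Let $X$ be a separable metric space and $\rho$ a Borel probability measure on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$ and $\|\cdot\|_j$ for that of $\ell^j$. The dictionary is a finite or infinite sequence of continuous functions $\varphi_k$ with
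$$\sum_k\varphi_k(x)^2\le1,\qquad x\in X.\tag{1.1}$$
For $\beta\in\ell^2$ put $f_\beta=\sum_k\beta_k\varphi_k$, so that $\|f_\beta\|_\infty\le\|\beta\|_2$. For $N\le\infty$, let $\ell^2_N$ consist of the sequences in $\ell^2$ that vanish for $k>N$.

**Definition 1.** Given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ drawn independently from $\rho$, the *elastic-net estimator* is $f_{\mathbf z}=f_{\beta_{\mathbf z}}$, where
$$\beta_{\mathbf z}\in\arg\min_{\beta\in\ell^2_N}\Big\{\mathcal E_{\mathbf z}(f_\beta)+\lambda\|\beta\|_1+\mu\|\beta\|_2^2\Big\},\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2.\tag{1.2}$$

In the notation of [3], $\mu=\lambda\zeta$. We allow $\mu=0$ (the LASSO) or $\lambda=0$ (ridge regression), but not both. All statements hold for every minimizer.

**Definition 2.** The *$\ell^2$-empirical covering number* $\mathcal N_2(\mathcal F,\epsilon)$ of a set of functions $\mathcal F$ is the supremum, over all empirical measures $Q$ on $X$, of the least number of closed $L^2(Q)$-balls of radius $\epsilon$ that cover $\mathcal F$.

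We give each penalty its own capacity exponent. Let $B^{(j)}=\{f_\beta:\|\beta\|_j\le1\}$ for $j=1,2$.

**Assumption 1.** There are $0<p_1<2$, $0<p_2\le2$ and $c_{\mathcal H}>0$ such that
$$\log\mathcal N_2(B^{(j)},\epsilon)\le c_{\mathcal H}\,\epsilon^{-p_j},\qquad\epsilon>0,$$
holds for $j=1$ and, if $p_2<2$, also for $j=2$.

Thus $p_2=2$ imposes no condition on $B^{(2)}$. By Proposition 3 below we may, and do, assume that
$$\frac1{p_1}\ge\frac1{p_2}+\frac12.\tag{1.3}$$
In particular $p_1\le1$. The same proposition shows that every dictionary with (1.1) satisfies Assumption 1 with $(p_1,p_2)=(1,2)$.

**Assumption 2.** For some $1\le r<2$ and $L\ge1$, we have $f_\rho=f_{\beta^*}$ with $\sum_k|\beta_k^*|^r\le L$. The number $N$ is so large that $\sum_{k>N}|\beta^*_k|^2\le1/m$.

**Remark 1.** These assumptions contain those of [3]. The capacity condition there has exponent $p\in(0,2)$ and concerns the set $\{f_\beta:\|\beta\|_1\le1,\ \zeta\|\beta\|_2^2\le1\}$ for fixed $\zeta$. This set lies between $\min\{1,\zeta^{-1/2}\}B^{(1)}$ and $B^{(1)}$. It therefore corresponds to $p_1=\min\{p,1\}$ and $p_2=2$.

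The regularity condition of [3] is $\beta_k^*=w_k^s\alpha_k$, with $w\in\ell^2$ nonnegative and nonincreasing, $\alpha\in\ell^q$, $1<q\le2$ and $0<s\le2(q-1)/q$. By Hölder's inequality it gives $\beta^*\in\ell^r$ with $1/r=s/2+1/q$. The approximation exponent of [3] is
$$\tau=\frac{s}{s/2+1-1/q}\le1.$$
Adding $2/q-1\ge0$ to its numerator and denominator gives $2-r$. Hence $\tau\le2-r$.

Throughout, $C$ and $c$ are positive constants that depend only on $p_1,p_2,r,c_{\mathcal H},L,M$ and may change from line to line. For $0<\delta<1$ we write $u=\log(4/\delta)$. Put
$$\omega=\frac{2-r}{r},\qquad\Theta_1=\frac{2\omega}{2\omega+p_1},\qquad\Theta_2=\frac2{2+p_2},\qquad\Theta_{\rm EN}=\max\{\Theta_1,\Theta_2\},$$
and
$$d=\min\Big\{(m\lambda^2)^{-\frac{p_1}{2-p_1}},\ \mu^{-\frac{p_2}2}\Big\},\qquad R=\lambda^{2-r}+\mu+\frac dm,\qquad R_\delta=R+\frac um .$$
Negative powers of $0$ are read as $+\infty$. Our first main result is the following.

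**Theorem 1.** *Under Assumptions 1 and 2, with confidence $1-\delta$ there holds, simultaneously for all $(\lambda,\mu)$,*
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le CR_\delta\left(1+\frac{\log(4m/\delta)}m\min\Big\{\frac1\mu,\frac{R_\delta}{\lambda^2}\Big\}\right).\tag{1.4}$$
*In particular, take $\lambda=m^{-\Theta_{\rm EN}/(2-r)}$ and $\zeta=\lambda^{1-r}$. Then with confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\big(1+u\,m^{\Theta_{\rm EN}-1}\big)^2\,m^{-\Theta_{\rm EN}}.\tag{1.5}$$

For the lower bounds, a *problem* consists of an input space, a dictionary and a measure $\rho$, with all features used in (1.2). Let $\mathscr P$ be the class of problems that satisfy (1.1) and Assumptions 1 and 2 with $M=1$, $L=3$, and a sufficiently large $c_{\mathcal H}$ depending only on $p_1,p_2$.

**Theorem 2.** *The following statements hold for all $m\ge m_0(p_1,p_2,r)$.*

(i) *There is a problem in $\mathscr P$ for which, with probability at least $1/2$, all three of the following inequalities hold:*
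$$\inf_{\lambda,\mu}\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\,m^{-\Theta_{\rm EN}},$$
$$\inf_{\lambda>0,\ \mu=0}\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\,m^{-\min\{\Theta_1,\omega\}},\qquad\inf_{\lambda=0,\ \mu>0}\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\,m^{-\Theta_2}.$$

(ii) *For any $\lambda,\mu\in(0,1]$ there is a problem in $\mathscr P$ for which, with probability at least $1/2$,*
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\min\left\{1,\ R+\frac1m\min\Big\{\frac{\lambda^{2-r}}\mu,\lambda^{2-2r}\Big\}\right\}.$$

Together, the two theorems give the exact exponent for every choice of parameters admitted in [3, Theorem 1].

**Corollary 1.** *Let $\lambda=m^{-\gamma}$ and $\mu=m^{-\nu}$ with $\gamma,\nu>0$, and suppose that $\gamma<1/2$ or $\nu<1$. Put*
$$\Theta(\gamma,\nu)=\min\left\{(2-r)\gamma,\ \nu,\ \max\Big\{\frac{2(1-p_1\gamma)}{2-p_1},\,1-\frac{p_2\nu}2\Big\}\right\}.$$
*Under Assumptions 1 and 2, with confidence $1-\delta$ we have $\|f_{\mathbf z}-f_\rho\|_\rho^2\le C'u^3m^{-\Theta(\gamma,\nu)}$, where $C'$ depends also on $\gamma,\nu$. The order in $m$ cannot be improved over $\mathscr P$.*

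To describe the best rate among all estimators, define
$$\frac1{p_*}=\frac\omega{p_1}+\frac{1-\omega}{p_2},\qquad\Theta_*=\frac2{2+p_*}.$$

**Theorem 3.** *Under Assumptions 1 and 2, the convex scheme (4.1) below yields an estimator $\tilde f_{\mathbf z}$ such that, with confidence $1-\delta$,*
$$\|\tilde f_{\mathbf z}-f_\rho\|_\rho^2\le C\big(1+u\,m^{\Theta_*-1}\big)^2m^{-\Theta_*}.$$
*Conversely, for $m\ge m_0$ and any estimator, which may use the dictionary, there is a problem in $\mathscr P$ on which its squared error is at least $c\,m^{-\Theta_*}$ with probability at least $1/7$. Moreover, $\Theta_{\rm EN}=\Theta_*$ if $r=1$, and $\Theta_{\rm EN}<\Theta_*$ if $r>1$.*

The contributions of the paper are as follows.

- The exponent $\Theta_{\rm EN}$ is at least $1/2$, and it is more than twice every exponent in the first case of [3, Theorem 1]. The second case of that theorem exceeds the minimax exponent when $p\le1$ and $r>1$. Corollary 1 replaces both cases by the exact value.
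- If $p_1/p_2<\omega<1-p_1/2$, the elastic net with parameters fixed in advance is polynomially faster than both the best LASSO and the best ridge estimator, on one and the same problem.
- The minimax rate is identified and attained by a convex scheme.

Section 2 contains the estimates for the upper bounds. Section 3 constructs the problems for the lower bounds, and Section 4 treats the scheme with split coefficients. In Section 5 we prove the main results and compare them with earlier work.

## 2. Error analysis and estimation

Write $\langle f,g\rangle_m=\frac1m\sum_if(x_i)g(x_i)$, let $\|\cdot\|_m$ be the associated seminorm, and use the same notation for vectors in $\mathbb R^m$. Put $\xi_i=y_i-f_\rho(x_i)$ and $\Omega(\beta)=\lambda\|\beta\|_1+\mu\|\beta\|_2^2$. For real $n\ge1$ let
$$\lambda_n=m^{-1/2}n^{1/2-1/p_1},\qquad\mu_n=n^{-2/p_2}.\tag{2.1}$$
Both decrease in $n$. The two entries of the minimum defining $d$ equal $n$ at $\lambda=\lambda_n$ and at $\mu=\mu_n$, respectively.

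We decompose the error in the empirical norm, and pass to $L^2_{\rho_X}$ only at the end.

**Proposition 1.** *Let $\beta^\circ\in\ell^2_N$, $\mathcal D=\|\beta^\circ-\beta^*\|_2^2+\Omega(\beta^\circ)$ and $h=\beta_{\mathbf z}-\beta^\circ$. Then*
$$\|f_h\|_m^2+\Omega(h)\le4\mathcal D+4\langle\xi,f_h\rangle_m.$$

**Proof.** Compare the objective in (1.2) at $\beta_{\mathbf z}$ and at $\beta^\circ$. Since $\|f_{\beta^\circ}-f_\rho\|_m\le\|\beta^\circ-\beta^*\|_2$, we get
$$\|f_{\mathbf z}-f_\rho\|_m^2+\Omega(\beta_{\mathbf z})\le\mathcal D+2\langle\xi,f_h\rangle_m.$$
Now use $\|f_h\|_m^2\le2\|f_{\mathbf z}-f_\rho\|_m^2+2\|\beta^\circ-\beta^*\|_2^2$ and $\Omega(h)\le2\Omega(\beta_{\mathbf z})+2\Omega(\beta^\circ)$. □

We call $\mathcal D$ the approximation error and $\langle\xi,f_h\rangle_m$ the sample error.

### 2.1. Bounding the approximation error

By Assumption 2, for every $v>0$,
$$\sum_{|\beta_k^*|>v}|\beta^*_k|\le Lv^{1-r},\qquad\sum_{|\beta_k^*|\le v}|\beta^*_k|^2\le Lv^{2-r},\qquad\|\beta^*\|_2\le L.\tag{2.2}$$

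**Proposition 2.** *Let $\beta_k^\circ=\beta_k^*$ if $k\le N$ and $|\beta^*_k|>\lambda$, and let $\beta^\circ_k=0$ otherwise. Then $\mathcal D\le2L\lambda^{2-r}+L^2\mu+1/m$.*

**Proof.** The indices $k>N$ contribute at most $1/m$. For $\lambda>0$, apply (2.2) with $v=\lambda$ to the remaining indices. For $\lambda=0$, only the term $\mu\|\beta^\circ\|_2^2$ remains. □

### 2.2. Bounding the capacity

The next lemma is a form of a theorem of Ball and Pajor [4]. We include a proof by random rounding, in the manner of Maurey's empirical method.

**Lemma 1.** *Let $v_k$ be vectors in a Hilbert space with $\sum_k\|v_k\|^2\le t^2$. Then $\{\sum_k\beta_kv_k:\|\beta\|_1\le1\}$ can be covered by at most $\exp(Ct/\epsilon)$ balls of radius $\epsilon$, where $C$ is absolute.*

**Proof.** We may assume that $t=1$, that $\epsilon<1$ and, after reordering, that $\|v_k\|^2\le1/k$. Take $n=2^i\in[4/\epsilon,8/\epsilon)$. The indices $k>n^2$ contribute a vector of norm at most $1/n$, and we discard them. Split the other indices into $I_0=[1,n]$ and $I_j=(2^{j-1}n,2^jn]$, $1\le j\le i$.

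For $k\in I_j$, round $\beta_k$ independently and without bias to an adjacent point $b_k$ of $(2^j/n)\mathbb Z$. Then $\mathbb E|b_k|=|\beta_k|$. The variance of $b_k$ is at most $n^{-2}$ on $I_0$. On $I_j$ with $j\ge1$ it is at most $2^j|\beta_k|/n$, while $\|v_k\|^2\le2/(2^jn)$. Hence
$$\mathbb E\Big\|\sum_{k\le n^2}(\beta_k-b_k)v_k\Big\|^2\le3n^{-2}.$$
By Markov's inequality, some outcome has $\|b\|_1\le2$ and rounding error at most $3/n$. The total error is then at most $4/n\le\epsilon$.

At most $\binom{2D+l}{l}\le(e(1+2D/l))^l$ vectors of $\mathbb Z^D$ have $\ell^1$ norm at most $l$. On $I_j$ we have $D\le2^jn$ and $l=2^{1-j}n$. So the logarithm of the number of possible $b$ is at most $\sum_j2^{1-j}n\log(e(1+4^j))\le Cn$. □

Fix $x_1,\dots,x_m$ and let $A:\ell^2\to(\mathbb R^m,\|\cdot\|_m)$ be the sampling operator $A\beta=(f_\beta(x_i))_i$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. Let $P_n$ be the orthogonal projection onto the span of its first $n$ left singular vectors, or onto its range if the rank is below $n$. Put $P_n^\perp=I-P_n$.

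**Proposition 3.** *Assume only (1.1) and, if $p_2<2$, the bound on $B^{(2)}$ in Assumption 1. Then*
$$\|P_n^\perp A\|\le Cn^{-1/p_2},\qquad\|P_n^\perp A\|_{\rm HS}\le Cn^{1/2-1/p_2}.\tag{2.3}$$
*Moreover, $\log\mathcal N_2(B^{(1)},\epsilon)\le C\epsilon^{-\bar p}$, where $1/\bar p=1/p_2+1/2$.*

**Proof.** By (1.1), $\|A\|_{\rm HS}\le1$, which gives (2.3) for $p_2=2$. Let $p_2<2$ and $\sigma_n>0$. The image of the unit ball of $\ell^2$ contains an $n$-dimensional ball of radius $\sigma_n$, and at least $2^n$ balls of radius $\sigma_n/2$ are needed to cover it. Thus $n\log2\le c_{\mathcal H}(2/\sigma_n)^{p_2}$. So $\sigma_n\le Cn^{-1/p_2}$, and summing the squares gives (2.3).

Let $H(\epsilon)$ be the logarithm of the covering number of $E=\{A\beta:\|\beta\|_1\le1\}$. It vanishes for $\epsilon\ge1$. The image under $P_n$ of a ball of radius $2\epsilon$ is covered by $9^n$ balls of radius $\epsilon/2$. We cover $P_n^\perp E$ at radius $\epsilon/2$ by Lemma 1 and (2.3). Combining these covers gives
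$$H(\epsilon)\le H(2\epsilon)+n\log9+Cn^{1-1/\bar p}/\epsilon.$$
For $\epsilon<1$, the choice $n=\lceil\epsilon^{-\bar p}\rceil$ gives $H(\epsilon)\le H(2\epsilon)+C\epsilon^{-\bar p}$. Summing over dyadic scales proves the claim, with a constant independent of the points and of their number. □

### 2.3. Concentration estimates for the sample error

Van de Geer and Lederer [5] bounded the sample error through the entropy of the $\ell^1$-ball. We need a bound of that kind for the sum of an $\ell^1$ part and an $\ell^2$ part, including the endpoint $p_2=2$.

We use the following form of Talagrand's inequality [6, Theorem 6.10]. If $F$ is a convex 1-Lipschitz function of independent variables with values in $[0,1]$, then $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/2}$ for $t>0$.

**Proposition 4.** *Under Assumption 1 there is a constant $C_0$ with the following property. With confidence $1-\delta/2$, for all real $n\ge u$, all $a\in\ell^1$ and all $b\in\ell^2$,*
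$$4\langle\xi,f_{a+b}\rangle_m\le\frac12\Big(\|f_{a+b}\|_m^2+C_0\lambda_n\|a\|_1+\mu_n\|b\|_2^2\Big)+\frac{Cn}m.$$

**Proof.** Condition on the inputs. The $\xi_i$ are then independent and centered, and each takes values in an interval of length $2M$. For an integer $n\ge1$, let $Z_n$ be the supremum of $\langle\xi,f\rangle_m$ over all $f=A(a+b)$ with
$$\|f\|_m\le1,\qquad\|a\|_1\le n^{1/p_1},\qquad\|b\|_2\le n^{1/p_2}.$$
Write $f=P_nf+P_n^\perp Ab+P_n^\perp Aa$. The first term contributes at most $\mathbb E\|P_n\xi\|_m\le M\sqrt{n/m}$ to $\mathbb EZ_n$. By (2.3), the second contributes at most
$$n^{1/p_2}\,\mathbb E\|A^*P_n^\perp\xi\|_2\le n^{1/p_2}Mm^{-1/2}\|P_n^\perp A\|_{\rm HS}\le C\sqrt{n/m}.$$

For the third term, (2.3) gives $\|P_n^\perp Aa\|_m\le1+\|P_n^\perp Ab\|_m\le C$. By Assumption 1, these vectors form a set of entropy at most $c_{\mathcal H}n\epsilon^{-p_1}$. By Hoeffding's lemma and Dudley's entropy bound [6, Chapter 13], their contribution is at most
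$$Cm^{-1/2}\int_0^C\sqrt{n\epsilon^{-p_1}}\,d\epsilon\le C\sqrt{n/m}.$$

Now $Z_n$ is a convex $m^{-1/2}$-Lipschitz function of $(y_i)\in[-M,M]^m$. Hence $Z_n\le C\sqrt{n/m}$ with probability at least $1-e^{-n}$. Since $\sum_{n\ge u}e^{-n}\le2e^{-u}=\delta/2$, this holds for all integers $n\ge u$ with confidence $1-\delta/2$. By homogeneity, on that event
$$\langle\xi,f_{a+b}\rangle_m\le C\sqrt{n/m}\,\Big(\|f_{a+b}\|_m+n^{-1/p_1}\|a\|_1+n^{-1/p_2}\|b\|_2\Big).$$
Passing to $\lceil n\rceil\le2n$ extends this to real $n\ge u$. Apply Young's inequality to the first and third terms. □

### 2.4. From the empirical norm to the generalization error

Inequalities like the next one are known in kernel regression; see, for example, [7]. The proof uses Minsker's device [8] for removing the dimension. It also uses Tropp's inequality [9, Lemma 3.4], which states that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iU_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{U_i}\Big)$$
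for independent random symmetric matrices $U_i$.

**Lemma 2.** *Let $\eta=16\log(4m/\delta)/m$. With confidence $1-\delta/2$,*
$$\|f_h\|_\rho^2\le2\|f_h\|_m^2+\eta\|h\|_2^2\qquad\text{for all }h\in\ell^2.$$

**Proof.** It suffices to treat $h$ supported on the first $K$ coordinates. Indeed, the corresponding events decrease in $K$, and both sides are continuous on $\ell^2$.

Let $\Phi=(\varphi_k)_{k\le K}$ and $\Sigma=\mathbb E\Phi\Phi^T$, and let $\Sigma_m$ be the empirical version of $\Sigma$. Put $W=(\Sigma+\eta I)^{-1/2}$ and $S=W\Sigma W$. Then $0\preceq S\preceq I$ and $\operatorname{tr}S\le1/\eta$.

The matrices $V_i=\eta W\Phi(x_i)\Phi(x_i)^TW$ satisfy $0\preceq V_i\preceq I$ and $\mathbb EV_i=\eta S$. So $U_i=(\eta S-V_i)/4$ is centered, has norm at most $1$, and satisfies $\log\mathbb Ee^{U_i}\preceq\mathbb EU_i^2\preceq\eta S/16$. For $U=\sum_iU_i$ it follows that
$$\mathbb E\operatorname{tr}(e^U-I-U)\le\operatorname{tr}(e^{m\eta S/16}-I)\le\eta^{-1}e^{m\eta/16}.$$

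The function $e^t-1-t$ is nonnegative, and it is at least $e^t/2$ for $t\ge2$. Since $m\eta/8\ge2$, the largest eigenvalue of $U$ exceeds $m\eta/8$ with probability at most $2\eta^{-1}e^{-m\eta/16}\le\delta/2$. Otherwise $W(\Sigma-\Sigma_m)W\preceq I/2$, that is, $\Sigma\preceq2\Sigma_m+\eta I$. □

## 3. Lower estimates via disjoint components

We assemble a problem from five *components*. A component is a finite set of points of total mass $1/5$, with its own finitely many features, which vanish at all other points. The objective in (1.2) is then a sum over the components, and so is $\|f_{\mathbf z}-f_\rho\|_\rho^2$. Each component can therefore be analyzed separately. Designs whose blocks defeat different values of a parameter were used for other problems by Zhang, Wainwright and Jordan [10]; see also [11].

Let $\hat\pi(x)$ be the fraction of sample inputs equal to $x$. There are four types of component.

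- **Type I**, with parameter $\bar\lambda\in(0,1]$. There is one point, and there are $K=\lceil(2/\bar\lambda)^r\rceil$ features equal to $K^{-1/2}$ at it. Each has true coefficient $K^{-1/r}$.
- **Type II**, with parameter $\bar\mu\in(0,1]$. There is one point and one feature, with value $\sqrt{\bar\mu}$ and true coefficient $1$.
- **Type III**, with integer parameter $n\ge1$. There are $n$ points of equal mass. Put $t_1=n^{1-1/p_1}$ and $t_2=n^{1/2-1/p_2}$, so that $t_1\le t_2\le1$ by (1.3). Each point $x$ carries $J=\lfloor t_2^2/t_1^2\rfloor$ copies of the feature $t_1\mathbf 1_{\{x\}}$. The true coefficients are zero, and $y$ is a uniformly random sign.
- **Type IV**, with an integer $K\ge64$ and a real $\kappa\in[8,\sqrt K]$. There are two points $x,x'$, and $x'$ has mass $1/(10m)$. Put $w=(2K)^{-1/2}$. There are $K$ features with values $(w,0)$ at $(x,x')$, each with true coefficient $K^{-1/r}$. One further feature has values $(\kappa w,1)$ and true coefficient $0$.

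In types I, II and IV the output equals the value of $f_\rho$. An unused component is a single point with $y=0$ and no features.

**Lemma 3.** *Every such problem with at most one component of each of the types I, II and IV belongs to $\mathscr P$.*

**Proof.** Condition (1.1) and the bounds $|y|\le1$ and $\sum|\beta_k^*|^r\le3$ are immediate. Each $B^{(j)}$ lies in the sum of the corresponding balls of the five components, so it suffices to check Assumption 1 for each component. For types I, II and IV this is clear, since the functions are bounded by $1$ and are supported on at most two points.

For type III, fix an empirical measure $Q$ and put $\epsilon_j=n^{-1/p_j}$. The ball $B^{(1)}$ is the absolutely convex hull of the $n$ functions $t_1\mathbf 1_{\{x\}}$, whose squared $L^2(Q)$ norms sum to at most $t_1^2$. By Lemma 1, its entropy is at most $Ct_1/\epsilon=Cn\epsilon_1/\epsilon$.

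The ball $B^{(2)}$ is an ellipsoid whose squared semiaxes sum to at most $t_2^2$. Its Gaussian width is thus at most $t_2$. By Sudakov's inequality [6, Chapter 13], its entropy is at most $Ct_2^2/\epsilon^2=Cn(\epsilon_2/\epsilon)^2$.

Since $p_j\le j$, for $\epsilon\ge\epsilon_j$ these bounds are at most $Cn(\epsilon_j/\epsilon)^{p_j}=C\epsilon^{-p_j}$. For $\epsilon<\epsilon_j$, refine a cover of radius $\epsilon_j$ in dimension at most $n$. This gives entropy at most $Cn+n\log(3\epsilon_j/\epsilon)\le C\epsilon^{-p_j}$. □

**Proposition 5.** *Let $m$ be large and write $\mathrm{err}=\|f_{\mathbf z}-f_\rho\|_\rho^2$. A component of each type has the following effect. The events in* (III) *and* (IV) *do not depend on $(\lambda,\mu)$.*

(I) *If $\lambda>\bar\lambda$, then $\mathrm{err}\ge c\bar\lambda^{2-r}$.*

(II) *If $\mu\ge\bar\mu$, then $\mathrm{err}\ge\bar\mu/20$.*

(III) *Let $n\le10^{-5}m$. With probability at least $0.9$, $\mathrm{err}\ge cn/m$ whenever $\lambda\le\lambda_n/120$ and $\mu\le\mu_n$.*

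(IV) *Let $T=K^{1-1/r}$. With probability at least $0.8$, the following hold.*

- (a) *If $K=m$, $\kappa=8$ and $\mu=0$, then $\mathrm{err}\ge c\,m^{-\omega}$ for all $\lambda>0$.*
- (b) *If $0<\lambda\le K^{-1/r}/40$ and $\kappa^2\ge8\mu T/\lambda$, then $\mathrm{err}\ge cT^2/(\kappa^2m)$.*

**Proof.** (I) At the origin, the partial derivatives of the empirical error in the coefficients of this component have modulus at most $2K^{-1/r}\le\bar\lambda<\lambda$. So the fitted coefficients vanish, and $\mathrm{err}\ge K^{1-2/r}/5\ge c\bar\lambda^{2-r}$.

(II) The fitted coefficient is $(\hat\pi\bar\mu-\lambda/2)_+/(\hat\pi\bar\mu+\mu)\le1/2$, whereas the true one is $1$.

(III) Let $S_x$ be the sum of the outputs observed at $x$. For a given fitted value $v$ at $x$, the penalty is least when the $J$ coefficients are equal. Hence $v$ minimizes
$$\hat\pi(x)v^2-\frac{2S_x}mv+\frac{\lambda|v|}{t_1}+\frac{\mu v^2}{Jt_1^2}.$$

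Call $x$ good if $|S_x|\ge\sqrt{m/n}/120$ and $\hat\pi(x)\le20/n$. The variable $S_x$ is a sum of $m$ independent symmetric variables in $\{0,\pm1\}$, and has variance $m/(5n)$. By the Berry–Esseen theorem, its standardized distribution function is within $\sqrt{5n/m}<0.01$ of the normal one. So the first condition fails with probability at most $0.04$. By Markov's inequality, the second fails with probability at most $0.01$. Another application of Markov's inequality shows that, with probability at least $0.9$, at least half of the points are good.

In the stated range of parameters, $\lambda/(2t_1)\le(mn)^{-1/2}/240$ and $\mu/(Jt_1^2)\le2\mu_n/t_2^2=2/n$. At a good point, therefore,
$$|v|=\frac{\big(|S_x|/m-\lambda/(2t_1)\big)_+}{\hat\pi(x)+\mu/(Jt_1^2)}\ge\frac{(mn)^{-1/2}/240}{22/n}=c\sqrt{n/m}.$$
The good points have total mass at least $1/10$, and $f_\rho$ vanishes on them.

(IV) For large $m$, with probability at least $0.8$, the point $x'$ is not sampled and $\hat\pi(x)\ge1/10$. Let $\beta\in\mathbb R^K$ and $b\in\mathbb R$ be the fitted coefficients, and put $\Delta=\sum_k\beta_k+\kappa b-T$. They minimize
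$$\hat\pi(x)w^2\Delta^2+\lambda(\|\beta\|_1+|b|)+\mu(\|\beta\|_2^2+b^2),\tag{3.1}$$
and $\mathrm{err}\ge w^2\Delta^2/10+b^2/(10m)$.

In case (a) we have $\beta=0$. Otherwise the pair $(0,\,b+\sum_k\beta_k/\kappa)$ would have the same $\Delta$ and a smaller penalty. Thus
$$\mathrm{err}\ge\frac{(8b-T)^2}{20m}+\frac{b^2}{10m}\ge\frac{cT^2}m=c\,m^{-\omega}.$$

In case (b), the value of (3.1) at $(0,T/\kappa)$ is at most $\lambda T/4$. Hence $\|\beta\|_1\le T/4$ and $\Delta^2\le5K\lambda T\le T^2/8$. It follows that $\kappa b\ge T/4$, and so $\mathrm{err}\ge T^2/(160\kappa^2m)$. □

## 4. Elastic-net learning with split coefficients

A component of type I shows that the $\ell^1$ penalty can erase a signal spread over many small coefficients. To retain such a signal, we add a second coefficient vector that carries only a quadratic penalty. The splitting into a sparse and a dense part is the *lava* method of Chernozhukov, Hansen and Liao [12]. We put an elastic-net penalty on the sparse part in order to control the estimator away from the sample.

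Let $n_*=m^{1-\Theta_*}$. Define $\tilde f_{\mathbf z}=f_{a_{\mathbf z}+b_{\mathbf z}}$ by
$$(a_{\mathbf z},b_{\mathbf z})=\arg\min_{a,b\in\ell^2_N}\big\{\mathcal E_{\mathbf z}(f_{a+b})+\tilde\Omega(a,b)\big\},\tag{4.1}$$
where
$$\tilde\Omega(a,b)=\lambda_{n_*}\|a\|_1+m^{-\Theta_*}\|a\|_2^2+\mu_{n_*}\|b\|_2^2 .$$

**Proposition 6.** *Under Assumption 2 there are $a^\circ,b^\circ\in\ell^2_N$ with*
$$\tilde{\mathcal D}:=\|a^\circ+b^\circ-\beta^*\|_2^2+\tilde\Omega(a^\circ,b^\circ)\le Cm^{-\Theta_*}.$$

**Proof.** Let $v=\lambda_{n_*}/\mu_{n_*}$. Among the entries $\beta_k^*$ with $k\le N$, put those of modulus greater than $v$ into $a^\circ$ and the others into $b^\circ$. By (2.2),
$$\tilde{\mathcal D}\le m^{-1}+L^2m^{-\Theta_*}+2L\lambda_{n_*}^{2-r}\mu_{n_*}^{r-1}.$$
We have $n_*/m=n_*^{-2/p_*}=m^{-\Theta_*}$ and $(2-r)/p_1+2(r-1)/p_2=r/p_*$. Hence
$$\lambda_{n_*}^{2-r}\mu_{n_*}^{r-1}=(n_*/m)^{1-r/2}\,n_*^{-r/p_*}=m^{-\Theta_*}.\qquad\square$$

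## 5. Proofs of main results and discussion

### 5.1. Proofs of main results

**Proof of Theorem 1.** We work on the intersection of the events in Proposition 4 and Lemma 2, which does not depend on $(\lambda,\mu)$. Take $\beta^\circ$ from Proposition 2 and $h=\beta_{\mathbf z}-\beta^\circ$.

By the definition of $d$, for a suitable constant $C_1$ the number $n=\max\{u,C_1d\}$ satisfies $C_0\lambda_n\le\lambda$ or $\mu_n\le\mu$. Apply Proposition 4 with $(a,b)=(h,0)$ in the first case and with $(a,b)=(0,h)$ in the second. In both cases,
$$4\langle\xi,f_h\rangle_m\le\tfrac12\big(\|f_h\|_m^2+\Omega(h)\big)+C(d+u)/m.$$
Propositions 1 and 2 now give $\|f_h\|_m^2+\Omega(h)\le CR_\delta$. Since $\|h\|_2\le\|h\|_1$, this implies
$$\|h\|_2^2\le C\min\{R_\delta/\mu,\ R_\delta^2/\lambda^2\}.$$
Inequality (1.4) follows from Lemma 2 and $\|f_{\mathbf z}-f_\rho\|_\rho^2\le2\|f_h\|_\rho^2+2\mathcal D$.

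The parameters in (1.5) satisfy $\lambda^{2-r}=\mu=m^{-\Theta_{\rm EN}}$. If $\Theta_{\rm EN}=\Theta_2$, then $d\le\mu^{-p_2/2}=m^{1-\Theta_2}$. For the other case, note that $(2-r)(1+\omega)=2\omega$, so that
$$\lambda_n=m^{-(1+\omega)/(2\omega+p_1)}=m^{-\Theta_1/(2-r)}\qquad\text{for }n=m^{1-\Theta_1}.\tag{5.1}$$
Hence $d\le m^{1-\Theta_1}$ if $\Theta_{\rm EN}=\Theta_1$. In both cases $R\le3m^{-\Theta_{\rm EN}}$. Finally, $\Theta_{\rm EN}<1$ gives $\log(4m/\delta)/(m\mu)\le C+u\,m^{\Theta_{\rm EN}-1}$. This proves (1.5). □

**Proof of Theorem 2.** (i) Let $n_j=\lceil m^{1-\Theta_j}\rceil$ for $j=1,2$. Use the following five components:

- type I with $\bar\lambda=\lambda_{n_1}/120$;
- type II with $\bar\mu=\mu_{n_2}$;
- type III with $n_1$, and type III with $n_2$;
- type IV with $K=m$ and $\kappa=8$.

By (5.1) and (2.1), $\bar\lambda^{2-r}\ge cm^{-\Theta_1}$ and $\bar\mu\ge cm^{-\Theta_2}$. For large $m$, all the conclusions of Proposition 5 hold together with probability at least $0.6$.

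If $\lambda>\bar\lambda$, the error is at least $cm^{-\Theta_1}$ by (I). If $\mu\ge\bar\mu$, it is at least $cm^{-\Theta_2}$ by (II). Otherwise (III) applies with $n=\min\{n_1,n_2\}$, because $\lambda_n$ and $\mu_n$ decrease. It gives an error of at least $cm^{-\Theta_{\rm EN}}$. This proves the first inequality.

If $\mu=0$, then either (I) applies or (III) applies with $n_1$. So the error is at least $cm^{-\Theta_1}$, and by (IV)(a) it is also at least $cm^{-\omega}$. If $\lambda=0$, then either (II) applies or (III) applies with $n_2$. So the error is at least $cm^{-\Theta_2}$.

(ii) Types I and II, with $\bar\lambda=\lambda/2$ and $\bar\mu=\mu$, give an error of at least $c(\lambda^{2-r}+\mu)$.

Let $n=\lfloor10^{-5}\min\{d,m\}\rfloor$. If $n\ge1$, then $\mu\le\mu_n$. Also $\lambda\le\lambda_n/120$, because $2p_1/(2-p_1)\le2$ and $120^2<10^5$. A component of type III then contributes at least $c\min\{1,d/m\}$. If $n=0$ and $m\ge10^5$, then $d<10^5$, so $\lambda\ge cm^{-1/2}$ or $\mu\ge c$. In that case $d/m\le C(\lambda^{2-r}+\mu)$, and this component is not needed.

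It remains to obtain the term $G=m^{-1}\min\{\lambda^{2-r}/\mu,\lambda^{2-2r}\}$. If $\mu\ge1/m$ or $\lambda^r\ge1/m$, then $G\le\lambda^{2-r}$ and we are done. Otherwise add a component of type IV with
$$K=\lfloor(40\lambda)^{-r}\rfloor,\qquad\kappa^2=\max\{64,\ 8\mu T/\lambda\}.$$
For large $m$ we have $K\ge64$, $40\lambda\le K^{-1/r}\le80\lambda$ and $8\mu T/\lambda\le640\mu K\le K$. So these parameters are admissible. Since $T\ge c\lambda^{1-r}$, (IV)(b) gives an error of at least $cm^{-1}\min\{T^2,\lambda T/\mu\}\ge cG$. The required events hold together with probability at least $0.7$. □

**Proof of Corollary 1.** We have $m^{-\Theta(\gamma,\nu)}\le R\le3m^{-\Theta(\gamma,\nu)}$ and $0<\Theta(\gamma,\nu)<1$. Hence $R_\delta\le2uR\le6u$. The factor in parentheses in (1.4) is at most $C'u$ if $\nu<1$, and at most $C'u^2$ if $\gamma<1/2$. The lower bound follows from Theorem 2(ii). □

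**Proof of Theorem 3.** *Upper bound.* Put $a=a_{\mathbf z}-a^\circ$ and $b=b_{\mathbf z}-b^\circ$. The proof of Proposition 1, applied to $\tilde\Omega$, gives
$$\|f_{a+b}\|_m^2+\tilde\Omega(a,b)\le4\tilde{\mathcal D}+4\langle\xi,f_{a+b}\rangle_m.$$
Apply Proposition 4 with $n=\max\{u,C_1n_*\}$, where $C_1\ge1$ is so large that $C_0\lambda_n\le\lambda_{n_*}$. With Proposition 6 this yields
$$\|f_{a+b}\|_m^2+\tilde\Omega(a,b)\le C(m^{-\Theta_*}+u/m).$$
Since $p_*\le p_2$, we have $\mu_{n_*}\ge m^{-\Theta_*}$, and so $\|a+b\|_2^2\le2m^{\Theta_*}\tilde\Omega(a,b)$. Lemma 2 now gives the bound, as in the proof of (1.5).

*Lower bound.* We use Assouad's method [13, Chapter 2]. Take the dictionary of type III with $n=\lceil(8m)^{p_*/(2+p_*)}\rceil$, and let $\rho_X$ be uniform on its $n$ points. Assumption 1 holds by the proof of Lemma 3.

For $\sigma\in\{\pm1\}^n$, give each feature at the $j$th point the coefficient $\sigma_j(nJ)^{-1/r}$. Then $\sum|\beta_k^*|^r=1$. The value of $f_\rho$ at that point is $\sigma_jv$, where $v=J^{1-1/r}t_1n^{-1/r}$. Since $t_1^\omega t_2^{1-\omega}n^{-1/r}=n^{-1/p_*}$, we have
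$$\tfrac12n^{-1/p_*}\le v\le n^{-1/p_*}.$$
In particular $v\le1/2$ for large $m$. Let $y\in\{\pm1\}$ have mean $\sigma_jv$ at the $j$th point.

If $\sigma$ and $\sigma'$ differ in one place, the Kullback–Leibler divergence between the two laws of the sample is
$$\frac mn\,v\log\frac{1+v}{1-v}\le\frac{4mv^2}n\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Given an estimator, guess $\sigma_j$ by the sign of its value at the $j$th point, breaking ties arbitrarily. For uniformly random $\sigma$, each guess is wrong with probability at least $1/4$. The fraction of wrong guesses is therefore at least $1/8$ with probability at least $1/7$, and the same holds for some fixed $\sigma$. On this event the squared error is at least $v^2/8\ge cm^{-\Theta_*}$.

*Comparison.* We have $\Theta_{\rm EN}=2/(2+p_{\rm EN})$ with $1/p_{\rm EN}=\max\{\omega/p_1,1/p_2\}$. Since $p_1<p_2$, this maximum equals $1/p_*$ if $\omega=1$ and is smaller if $0<\omega<1$. □

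### 5.2. Comparison of learning rates and the role of $\zeta$

We first compare with [3, Theorem 1], where $\lambda=m^{-\gamma}$ and $\zeta=\lambda^\theta$, so that $\nu=\gamma(1+\theta)$. Its first case has $\gamma<1/(2+p)$, and its second has $\nu<2/(2+p)$. Corollary 1 covers both. The exponents in the first case are below $\tau/(2+p)$, whereas Remark 1 gives
$$\Theta_{\rm EN}\ge\Theta_1=\frac{2(2-r)}{2(2-r)+p_1r}\ge\frac{2(2-r)}{2+p_1}\ge\frac{2\tau}{2+p}.$$

The second case, with $\theta=\tau-1$, asserts every exponent below $2/(2+p)$ for every $\tau$. For $r=1$, Theorem 1 attains the optimal exponent $2/(2+\min\{p,1\})$, which is larger than all of these.

For $r>1$ and $p\le1$, however, $\Theta_*<2/(2+p)$. Our examples satisfy the assumptions of [3] with uniform constants: order the features by decreasing $|\beta_k^*|$, and take $w_k=|\beta_k^*|^{r/2}$ and $|\alpha_k|=|\beta_k^*|^{r/q}$. Hence no estimator satisfies the asserted bounds with a constant determined by the parameters and the constants in the assumptions, as the constant computed in [3] is. The gap is in the proof of [3, Proposition 3]. In the notation used there, $B_R$ is covered as if it were contained in $R_\zeta B_1$, which need not be true when $R_\zeta<R$.

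One could instead impose the exponent $p$ on the whole $\ell^2$-ball. This is the case $p_2=p$, $p_1=2p/(2+p)$ of Assumption 1. Then $\Theta_{\rm EN}\ge2/(2+p)$, with strict inequality if $\omega>2/(2+p)$, and $\Theta_*>2/(2+p)$ always. So the rates of [3] are improved under this stronger assumption as well.

We turn to the role of $\zeta$. With $\lambda=0$ and $\mu=m^{-\Theta_2}$, (1.4) gives the rate $m^{-\Theta_2}$. With $\mu=0$ and $\lambda^{2-r}=m^{-\min\{\Theta_1,\omega\}}$, we have $R\le2\lambda^{2-r}$ and $m\lambda^r\ge1$, so (1.4) gives $m^{-\min\{\Theta_1,\omega\}}\log m$. All three exponents in Theorem 2(i) are therefore exact. For example, the values $p=1/3$, $q=2$ and $s=1/3$ in the setting of [3] give $r=3/2$ and the following exponents.

| Method | Exponent |
|---|---|
| Elastic net, first case of [3, Theorem 1] | below $3/14$ |
| Best LASSO | $1/3$ |
| Best ridge regression | $1/2$ |
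| Best elastic net | $2/3$ |
| Scheme (4.1), and minimax | $8/11$ |

Components of type IV explain the gain over the LASSO. The LASSO replaces a large group of identical features by one slightly cheaper feature with a large coefficient, and that feature is large at a point the sample has missed. A small quadratic penalty keeps this coefficient bounded. More precisely, let $p_1/p_2<\omega<1-p_1/2$, take $\lambda$ as in (1.5), and write $\lambda\zeta=m^{-\nu}$. By (1.4) and Theorem 2(ii), the optimal exponent is attained exactly when $\Theta_1\le\nu\le1$, up to a logarithmic factor at $\nu=1$.

The closest earlier upper bound is that of van de Geer and Lederer [5] for the LASSO with fixed design. The $\ell^1$ entry of $d/m$ appears in their Theorem 4.1, which yields the rate $m^{-2/(2+p_1)}$ in the empirical norm when $r=1$. Massart and Meynet [14] obtained LASSO rates for targets in interpolation spaces in Gaussian models. Theorem 2(i) shows that bounds in the empirical norm do not in general carry over to the $L^2_{\rho_X}$ error of the unprojected LASSO. The exponent $\Theta_2$ is the classical one for ridge regression [15]. Kernelized and multiple-kernel elastic nets are analyzed in [16,17], with different hypothesis spaces.

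More recently, Rastogi, Bubba, Helin and Ratti [18] studied the pure $\ell^1$ penalty for targets in $\ell^1$, under injectivity and a variational source condition. Lecué and Shang [19] proved matching bounds for the LASSO with independent Gaussian features. The present results allow arbitrary dependence among the features, and this dependence is what produces the separations in Theorems 2 and 3.

We close with two remarks on the scope of the results.

**Remark 2.** As usual for minimax statements, the problems in the lower bounds depend on $m$. A fixed problem may be learned faster. The parameters in (1.5) and (4.1) depend on $p_1,p_2,r$, but not on $c_{\mathcal H}$, $L$, $M$ or $\delta$.

**Remark 3.** For fixed $\delta$ and errors below a constant, (1.4) matches Theorem 2(ii) up to constants when $\mu\ge(\log m)/m$, and up to a logarithm when $R\le C\lambda^{2-r}$. We do not claim that (1.4) is sharp for all smaller values of the two parameters. By Theorem 2(i), those values cannot improve on $m^{-\Theta_{\rm EN}}$.
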